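# Does the Posterior Concentration Rate Exist? Directional Queries on Boxes and Prisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The DURM algorithm of Heo, Sung, Kim and Min asks the binary query best aligned with the least certain direction of the posterior. Its performance is measured by the posterior concentration rate, which converges to the optimal value in the logistic model when the query directions fill a ball. We show that on a box this rate can have no limit. For every three-dimensional box, every Gaussian prior and every true parameter, we determine its almost sure set of limit points. Unless the two shortest sides are equal, this set is a nondegenerate interval. Its upper end is the optimal rate, and its lower end can be an arbitrarily small fraction of that rate. In every dimension $d\ge3$, we also give query sets on which the limit points of the empirical design are exactly the E-optimal designs. In both cases convergence fails even in probability. The cause is arithmetic: DURM's allocation depends on the fractional parts of certain Hessian entries, and estimation noise never lets these settle.

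## 1. Introduction

A platform that interviews a new user would like to know how much information each question yields in the long run. Heo et al. (2026) measure this by the posterior concentration rate $H_t$, the normalized determinant of the posterior precision at time $t$. They propose Directional Uncertainty Reduction Maximization (DURM) and prove, in two settings, that $H_t$ converges to the best possible constant. They expect $H_t$ to have a limit more generally. They also suggest, tentatively, that DURM is optimal when the E- and D-optimal designs agree and the posterior is close enough to orthogonal.

We ask whether the limit exists. We keep their logistic model and their algorithm, and replace the ball of query directions by a box, so that each attribute has its own range. This looks like a favorable case. The full factorial design is both D-optimal and E-optimal, and its information matrix is diagonal.

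Nevertheless, on a box with half-widths $r_0\le r_1\le r_2$, the limit points of $H_t$, divided by the optimal rate, almost surely form the interval
$$\Big[\big(1-(1-r_0^2/r_1^2)^2\big)^{1/3},\ 1\Big].$$
On prisms over cross-polytopes, in any dimension $d\ge3$, the design returns arbitrarily close to every E-optimal design. The estimator is consistent throughout.

The reason is that DURM drives one row of off-diagonal Hessian entries toward zero in steps of almost fixed size. A remainder is left, which we call the *phase*, and it decides which queries are asked. Re-evaluating the Hessian at each new estimate perturbs the phase. The perturbation is negligible beside the Hessian, but it changes a constant fraction of the queries.

**Related work.** Convergence theorems are known for adaptive rules that greedily improve a smooth criterion. Pronzato (2010) and Freise et al. (2021) prove asymptotic D-optimality of the adaptive Wynn algorithm under compactness assumptions, and Lee and Li (2026) analyze a weighted A-optimal rule for adaptive testing.

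The closest negative results concern deterministic iterations. Frank–Wolfe iterates need not converge on specially constructed objectives (Bolte et al., 2022), and fictitious play can fail to converge to a point in zero-sum games (Moon, 2026). Our oscillation is produced by the statistical part of the algorithm: a version with frozen Hessian weights converges (Corollary 4.9). We also identify the whole limit set, for every prior. In bandits, Chen and Lu (2026) study the variability of allocations.

The cancellation of a running sum by greedy steps resembles herding (Welling, 2009). Our main probabilistic argument borrows the idea of steering a process through its noise from support theorems (Stroock and Varadhan, 1972). It also uses the reward-stack construction (Lattimore and Szepesvári, 2020) and Weyl's proof of Kronecker's density theorem.

## 2. Problem and Preliminaries

### 2.1. Problem Setup

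Let $d=m+1$. Coordinates are numbered $0,\dots,m$, with unit vectors $\mathbf e_j$.

**Response model.** A query consists of a direction $x$ and a free offset $o\in\mathbb R$. The answer is $y=1$ with probability $\phi(x^\top\theta^*+o)$, where $\phi(z)=1/(1+e^{-z})$, and $y=0$ otherwise. The parameter $\theta^*\in\mathbb R^d$ is fixed and arbitrary.

**Bayesian framework.** The prior is any nondegenerate Gaussian $\mathcal N(\theta_0,\Lambda_0^{-1})$. The answers before time $t$ generate the $\sigma$-field $\mathcal F_t$. They determine the MAP estimate $\hat\theta_t$ and the negative Hessian $\Lambda_t$ of the log posterior at $\hat\theta_t$. The posterior concentration rate is
$$H_t=(\det\Lambda_t)^{1/d}/t .$$

**Query directions.** On a centrally symmetric polytope, DURM's objective is always maximized at a vertex, and negating a query only exchanges the two answers. We therefore work with a finite set $V$ containing one vertex from each opposite pair. This is DURM on the polytope with ties resolved at vertices.

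Let $D=\operatorname{diag}(r_0,\dots,r_m)$ with all $r_j>0$, and put $\kappa_j=r_0^2/r_j^2$. We assume that $V$ spans $\mathbb R^d$ and that its elements have the form $D\sigma$ with $\sigma\in\mathbb Z^d$ and $\sigma_0=1$.

**Designs.** A design is a probability measure $\nu$ on $V$, with information matrix $M(\nu)=\frac14\mathbb E_\nu xx^\top$. It is D-optimal if it maximizes $\det M$, and E-optimal if it maximizes $\lambda_{\min}(M)$. Since $\phi'\le1/4$, every policy satisfies
$$\limsup_t H_t\le H^*:=\max_\nu\,(\det M(\nu))^{1/d}.$$
By Lemma A.1(a), the bound is attained by following a D-optimal design with offsets $-x_t^\top\hat\theta_t$.

### 2.2. Examples of query set

**Example 1 (Box).** Two products are compared, and they may differ by at most $r_j$ in attribute $j$. Then $V=\{(r_0,\pm r_1,\dots,\pm r_m)\}$, where we order $r_0\le\dots\le r_m$. All information matrices have the same diagonal. Hence the uniform design is both D- and E-optimal, and $H^*=\frac14(r_0\cdots r_m)^{2/d}$.

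**Example 2 (Prism).** The products differ in attribute $0$ and in one other attribute, so $V=\{r_0\mathbf e_0\pm r_j\mathbf e_j:1\le j\le m\}$. We assume $m\ge2$ and $\kappa:=\sum_{j\ge1}\kappa_j<1$. A query that uses attribute $j$ has *type* $j$, and $N_j(t)$ counts such queries before time $t$.

## 3. Algorithm

DURM takes a unit eigenvector $u_t$ for the smallest eigenvalue of $\Lambda_t$. It then maximizes $\phi'(x^\top\hat\theta_t+o)\,|x^\top u_t|$, which gives
$$x_t\in\arg\max_{x\in V}|x^\top u_t|,\qquad o_t=-x_t^\top\hat\theta_t .$$
Ties in $u_t$ and $x_t$ may be broken by any function of the history. We write $x_t=D\sigma_t$.

**The Hessian.** Put $\xi_s=2y_s-1$, $\eta(z)=\tanh(z/2)$ and $z_{s,t}=x_s^\top(\hat\theta_t-\hat\theta_s)$. Let $A_t=\sum_{s<t}x_sx_s^\top$ and $Y_t=\sum_{s<t}\xi_sx_s$. Differentiating the log posterior gives
$$4\Lambda_t=A_t+E_t,\qquad E_t=4\Lambda_0-\sum_{s<t}\eta(z_{s,t})^2x_sx_s^\top, \tag{1}$$
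$$\sum_{s<t}\eta(z_{s,t})x_s=Y_t-2\Lambda_0(\hat\theta_t-\theta_0). \tag{2}$$

**Rescaling.** Define
$$\lambda_t=\lambda_{\min}(4\Lambda_t),\qquad B_t=D^{-1}(4\Lambda_t-\lambda_tI)D^{-1},\qquad w_t=Du_t .$$
Then $B_t\succeq0$ and $B_tw_t=0$. Let $c_t\in\mathbb R^m$ be the off-diagonal part of row $0$ of $B_t$:
$$c_{t,j}=\sum_{s<t}\sigma_{s,j}+\frac{E_{t,0j}}{r_0r_j}. \tag{3}$$

## 4. Analysis

Proofs are in the Appendix.

**Definition 4.1.** Let $\mathcal L\subseteq\mathbb Z^m$ be the lattice generated by the vectors $(\sigma_1,\dots,\sigma_m)$ with $D\sigma\in V$. The *phase* at time $t$ is the class of $c_t$ in the torus $\mathbb T=\mathbb R^m/\mathcal L$. A run is *centered* if $c_t=o(t)$.

By (3), the phase depends only on $E_t$, whose increments tend to zero (Lemma A.2). Even so, the phase visits every part of the torus and stays there for long periods.

**Theorem 4.2.** *Almost surely, a centered run has the following property. For every nonempty open $O\subseteq\mathbb T$ and every integer $T\ge2$, there are infinitely many $t$ such that the phase lies in $O$ throughout $[t,Tt]$.*

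### 4.1. Boxes

For $d=3$, put $\rho_t=B_{t,12}/t$ and $\rho_*=1-r_0^2/r_1^2$. Up to $o(1)$, $\rho_t$ is the average of $\sigma_{s,1}\sigma_{s,2}$ over $s<t$.

**Proposition 4.3.** *On every three-dimensional box, almost surely, the run is centered, $\limsup|\rho_t|\le\rho_*$, and*
$$H_t=H^*(1-\rho_t^2)^{1/3}+o(1).$$

Every value permitted by this bound recurs.

**Theorem 4.4.** *On every three-dimensional box, almost surely, the set of limit points of $\rho_t$ is $[-\rho_*,\rho_*]$, and that of $H_t$ is*
$$\big[(1-\rho_*^2)^{1/3}H^*,\ H^*\big].$$
*In particular, $H_t$ converges if and only if $r_0=r_1$.*

E-optimality alone does not determine this set. It allows every correlation with $\rho^2\le(1-\kappa_1)(1-\kappa_2)$, a strictly larger range when $r_0<r_1<r_2$.

The loss of optimality persists in higher dimensions.

**Theorem 4.5.** *On every box with $d\ge3$ and $r_0<r_1$, we have $\liminf H_t<H^*$ almost surely.*

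Thus the existence of an orthogonal design that is both D- and E-optimal does not make DURM optimal.

### 4.2. Prisms

Let $\Pi=\{p\in\mathbb R^m:p_j\ge\kappa_j,\ \sum_jp_j=1\}$.

**Proposition 4.6.** *The E-optimal designs on the prism are those giving mass $p_j/2$ to each of $r_0\mathbf e_0\pm r_j\mathbf e_j$, for some $p\in\Pi$. Almost surely, the run is centered and every limit point of $N(t)/t$ lies in $\Pi$.*

The phase selects a point of $\Pi$ by an explicit formula. For $\alpha\in(0,\frac12)^m$, put
$$p_j(\alpha)=\kappa_j+(1-\kappa)\frac{\alpha_j}{\alpha_1+\dots+\alpha_m}.$$

**Proposition 4.7.** *Given $\alpha$ and $\epsilon>0$, there are $\delta>0$ and an integer $T$ such that, almost surely, the following holds for all large $t$. If $|\operatorname{dist}(c_{s,j},\mathbb Z)-\alpha_j|<\delta$ for all $j$ and all $s\in[t,Tt]$, then*
$$\|N(Tt)/(Tt)-p(\alpha)\|_\infty\le\epsilon .$$

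**Theorem 4.8.** *On the prism, almost surely, the limit points of the empirical design are exactly the E-optimal designs. The limit points of $H_t$ are the numbers $\frac14\big(r_0^2\prod_{j\ge1}r_j^2p_j\big)^{1/d}$ with $p\in\Pi$.*

For $r_0=1$ and $r_1=\dots=r_m=r$, these numbers fill the interval from $\frac14(r^2-m+1)^{1/d}$ to $H^*=\frac14(r^2/m)^{m/d}$.

Freezing the Hessian weights removes the oscillation, but the prior is then never forgotten.

**Corollary 4.9.** *On the prism, let $u_t$ be computed from $\Lambda_0+A_t/4$ instead of $\Lambda_t$. Suppose that every $\alpha_j:=\operatorname{dist}\big(4(\Lambda_0)_{0j}/(r_0r_j),\mathbb Z\big)$ lies in $(0,\frac12)$. Then $N(t)/t\to p(\alpha)$.*

Finally, weakening the mode of convergence does not restore a limit for DURM.

**Theorem 4.10.** *On the prism, and on every three-dimensional box with $r_0<r_1$, $H_t$ does not converge in probability, even to a random variable.*

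## 5. Numerical Illustration

The table evaluates the formula of Theorem 4.4. The values are not simulated, and they do not depend on $r_2$, the prior or $\theta^*$.

| $r_1/r_0$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\liminf H_t/H^*$ | 1 | 0.76 | 0.43 | 0.27 | 0.06 |
| $\limsup H_t/H^*$ | 1 | 1 | 1 | 1 | 1 |

## 6. Conclusion

On simple query sets, DURM has an interval of posterior concentration rates, and we have computed that interval for two families. Two questions remain.

First, for boxes with $d\ge4$ we prove suboptimality but do not determine the limit set.

Second, the E-optimal design is not unique in our negative examples. A version of the suggestion of Heo et al. that assumes uniqueness is therefore not refuted.

## Impact Statement

This work is theoretical. It cautions against planning the length of an adaptive questionnaire by extrapolating a measured concentration rate.

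## References

Bolte, J., Combettes, C. W., and Pauwels, E. The iterates of the Frank–Wolfe algorithm may not converge. arXiv:2202.08711, 2022.

Chen, Y. and Lu, J. Bandit allocational instability. arXiv:2602.07472, 2026.

Freise, F., Gaffke, N., and Schwabe, R. The adaptive Wynn algorithm in generalized linear models with univariate response. *Annals of Statistics*, 2021. arXiv:1907.02708.

Heo, D., Sung, H., Kim, S., and Min, S. Learning through adaptive queries: a directional derivative approach. *ICML Workshop on Decision-Making from Offline Datasets to Online Adaptation*, 2026.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Lee, S. and Li, X. On the asymptotics of item selection in multidimensional computerized adaptive testing. arXiv:2608.00201, 2026.

Moon, J. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.

Pronzato, L. One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. *Metrika*, 2010.

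Stroock, D. W. and Varadhan, S. R. S. On the support of diffusion processes with applications to the strong maximum principle. *Sixth Berkeley Symposium*, 1972.

Welling, M. Herding dynamical weights to learn. *ICML*, 2009.

## A. Omitted Proofs

Let $R=\max_{v\in V}\|v\|$. The letters $C$ and $\beta$ denote positive constants that may change between lines. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the run. Put
$$\tilde\theta_t=\hat\theta_t-\theta^*,\qquad Z_t=\sqrt t\,\|\tilde\theta_t\|+t^{-1/2}\sum_{s<t}\|\tilde\theta_s\| .$$
Then
$$\sum_{s<t}|z_{s,t}|\le R\sqrt t\,Z_t. \tag{4}$$

### A.1. Estimates for the MAP estimator

**Lemma A.1.** *Each of the following holds almost surely.*

*(a) $E_t=o(t)$. This part holds for every policy with offsets $-x_t^\top\hat\theta_t$.*

*(b) $\Lambda_t\succeq\mu tI$ for all large $t$, where $\mu>0$ depends only on $V$.*

*(c) $\tilde\theta_t\to0$, and $\liminf Z_t<\infty$ along any given deterministic infinite set of times.*

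*Proof.* (a) Up to a constant, the negative log posterior is
$$F_t(\theta)=\tfrac12(\theta-\theta_0)^\top\Lambda_0(\theta-\theta_0)+\sum_{s<t}\ell_s(\theta),$$
where $\ell_s=-\log(2\phi(\xi_sz))=\log\cosh(z/2)-\xi_sz/2$ and $z=x_s^\top(\theta-\hat\theta_s)$.

Since $\ell_s(\hat\theta_s)=0$, the sequence $\min F_t$ is nonincreasing, starting from $0$. Since $\ell_s\ge-\log2$, it follows that $\|\hat\theta_t\|\le C\sqrt t$.

Classify the times $s$ by the pair $(x_s,\lfloor x_s^\top\hat\theta_s\rfloor)$. At most $C\sqrt t$ classes occur before $t$. Write $\omega(\zeta)=\min(\zeta^2,|\zeta|)$. If $s$ is the $k$th member of its class, then $k$ terms of $F_{s+1}$ have $|z|\le1$ at $\hat\theta_s$. Also $\nabla F_{s+1}(\hat\theta_s)=-\xi_sx_s/2$. For any $\Delta$, with $\zeta=x_s^\top\Delta$, we get
$$F_{s+1}(\hat\theta_s+\Delta)-\min F_s\ge-|\zeta|/2+\beta\zeta^2+\beta k\,\omega(\zeta)\ge-C/k .$$
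Summing gives $\min F_t\ge-C\sqrt t\log t$ for $t\ge2$.

Let $z_s^*=-x_s^\top\tilde\theta_s$ be the true logit. Then
$$\mathbb E\big[e^{\ell_s(\theta^*)/2}\mid\mathcal F_s\big]=\frac{\sqrt{\phi(z_s^*)}+\sqrt{\phi(-z_s^*)}}{\sqrt2}\le e^{-\beta\min(|z_s^*|^2,1)}.$$
So $\exp\sum_{s<t}\big(\ell_s(\theta^*)/2+\beta\min(|z_s^*|^2,1)\big)$ is a nonnegative supermartingale, and is almost surely bounded. As $F_t(\theta^*)\ge\min F_t$,
$$\sum_{s<t}\min(|z_s^*|^2,1)=O(\sqrt t\log t). \tag{5}$$

Let $n_v$ count the uses of $v$ before $t$, and let $W_v$ be the sum of $\xi_s-\eta(z_s^*)$ over those uses. The martingale strong law gives $W_v=O(n_v^{3/5})$. Put $\zeta_v=v^\top\tilde\theta_t$, so that $z_{s,t}=z_s^*+\zeta_{x_s}$. The inner product of (2) with $\tilde\theta_t$ gives
$$\beta\|\tilde\theta_t\|^2+\sum_{s<t}\big[\eta(z_s^*+\zeta_{x_s})-\eta(z_s^*)\big]\zeta_{x_s}\le C+\sum_v|W_v\zeta_v| .$$
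All terms on the left are nonnegative.

Call $v$ *heavy* if $n_v\ge t^{3/5}$. By (5), for large $t$ at least half the uses of a heavy $v$ have $|z_s^*|\le1$. They contribute at least $\beta n_v\omega(\zeta_v)$ on the left, whereas
$$|W_v\zeta_v|\le\tfrac\beta2n_v\omega(\zeta_v)+O(t^{1/5}).$$
The other directions contribute $O(t^{9/25})\|\tilde\theta_t\|\le\beta\|\tilde\theta_t\|^2+O(t^{18/25})$ on the right. Hence $\sum_{v\text{ heavy}}n_v\omega(\zeta_v)=o(t)$, and so $\sum_vn_v\min(\zeta_v^2,1)=o(t)$. With (5), this gives $\sum_{s<t}\eta(z_{s,t})^2=o(t)$, proving (a).

(b) Let $\beta=\min_{\|u\|=1}\max_{v\in V}|v^\top u|>0$. Choose $v$ with $n_v\ge(t-1)/|V|$, and let $s<t$ be its last use. Then $|v^\top u_s|\ge\beta$. By (a),
$$\lambda_t\ge\lambda_s-o(t)\ge u_s^\top A_su_s-o(t)\ge\beta^2(n_v-1)-o(t).$$

(c) Suppose $\Lambda_t\succeq\mu tI$. Since $|(\log\phi')'|\le1$, we have $\nabla^2F_t\succeq e^{-R}\mu tI$ within distance $1$ of $\hat\theta_t$. For a unit vector $n$ and $a\ge0$, therefore,
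$$n^\top\nabla F_t(\hat\theta_t+an)\ge e^{-R}\mu t\min(a,1). \tag{6}$$
Let $W(t)=\sum_vW_vv$. Applying (6) at $\theta^*$ gives
$$\min(\|\tilde\theta_t\|,1)\le C(1+\|W(t)\|)/t\to0 .$$
Consequently
$$Z_t\le Ct^{-1/2}\Big(1+\|W(t)\|+\sum_{s<t}\frac{1+\|W(s)\|}{s}\Big)+o(1).$$
The first term on the right has bounded expectation, because $\mathbb E\|W(s)\|\le C\sqrt s$. Fatou's lemma finishes the proof. ∎

**Lemma A.2.** *Suppose $\Lambda_t\succeq\mu tI$, and put $\Delta_s=\hat\theta_s-\hat\theta_t$. For $t\le s\le Tt$ and every sequence of answers,*
$$\min(\|\Delta_s\|,1)\le\frac{Ce^{CT}}{t}\max_{t\le k\le s}\|Y_k-Y_t\|, \tag{7}$$
$$\|E_s-E_t\|\le C\Big(\sqrt t\,Z_t\|\Delta_s\|+s\max_{t\le k\le s}\|\Delta_k\|^2\Big). \tag{8}$$
*In particular, $E_{t+1}-E_t\to0$ almost surely.*

*Proof.* Use (6), the convexity of $F_s-F_t$, and $\nabla F_s(\hat\theta_s)=0$. They give
$$e^{-R}\mu t\min(\|\Delta_s\|,1)\le\|\nabla(F_s-F_t)(\hat\theta_t)\|\le\|Y_s-Y_t\|+C\sum_{t\le k<s}\min(\|\Delta_k\|,1).$$
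The discrete Gronwall inequality yields (7). Inequality (8) follows from (1), (4) and
$$|\eta(z+\zeta)^2-\eta(z)^2|\le|\zeta|(|z|+|\zeta|). \tag{9}$$
Finally, (7) gives $\Delta_{t+1}=O(1/t)$, and consistency gives $\sqrt t\,Z_t=o(t)$. Apply (8) with $s=t+1$. ∎

### A.2. Proof of Theorem 4.2

We prove a refinement that is needed for Theorem 4.10. Let $\mathcal J$ be a random set of times with $\{t\in\mathcal J\}\in\mathcal F_t$, and put $\mathcal J_K=\bigcup_{n\in\mathcal J}[n,Kn]$. Call a sequence of times *admissible* if it tends to infinity inside a single $\mathcal J_K$.

**Claim.** *Almost surely, if the run is centered and $Z_t$ is bounded on an infinite subset of $\mathcal J$, then the times in Theorem 4.2 can be chosen to form an admissible sequence.*

Theorem 4.2 is the case $\mathcal J=\mathbb N$, by Lemma A.1(c).

Define
$$\tau_t=\Big(\frac{r_0Y_{t,j}}{r_j\sqrt t}\Big)_{j=1}^m,\qquad S_t=(Z_t,\ \tau_t,\ c_t\bmod\mathcal L).$$
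Let $\Omega$ be the set of finite limits of $S_t$ along admissible sequences. By (2) and (4), $\|\tau_t\|\le CZ_t+o(1)$. So $\Omega$ is nonempty under the hypothesis of the Claim.

**Lemma A.3.** *Almost surely, for all $S\in\Omega$, $b\in\mathbb R^d$ and $T>1$, there is an admissible sequence along which $S_t\to S$ and*
$$\max_{t\le s\le Tt}\big\|Y_s-Y_t-t^{-1/2}(A_s-A_t)b\big\|=o(\sqrt t). \tag{10}$$

*Proof.* Fix $K,b,T,\epsilon$ and a bounded open set $\mathcal O$ of states. Let
$$G_t=\{t\in\mathcal J_K,\ S_t\in\mathcal O,\ \Lambda_t\succeq\mu tI\}\in\mathcal F_t .$$
Let $\mathcal E_t$ be the event that the maximum in (10) is at most $\epsilon\sqrt t$. We first bound $\mathbb P(\mathcal E_t\mid\mathcal F_t)$ from below on $G_t$.

Given $\mathcal F_t$, let $Q$ be the law under which the answers at times $t,\dots,\lfloor Tt\rfloor-1$ are independent fair signs. Realize $Q$ by giving each $v\in V$ its own independent sequence of signs, read in order whenever $v$ is asked. Then $\mathcal E_t$ occurs if, for every $v$ and every $n\le Tt$, the $n$th partial sum for $v$ is within $\epsilon\sqrt t/(R|V|)$ of $nv^\top b/\sqrt t$. By Donsker's theorem and the full support of Wiener measure, $Q(\mathcal E_t)\ge q>0$ for all large $t$, uniformly in the past.

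On $G_t\cap\mathcal E_t$, inequality (7) bounds all true logits in the window by $L/\sqrt t$ for large $t$, with $L$ deterministic. Let $P'$ be the law obtained by clipping the true logits to $[-L/\sqrt t,L/\sqrt t]$. Then $P'(\mathcal E_t)=\mathbb P(\mathcal E_t\mid\mathcal F_t)$ on $G_t$. For one answer with logit $z$,
$$\frac14\Big(\frac1{\phi(z)}+\frac1{\phi(-z)}\Big)=\cosh^2(z/2)\le e^{z^2/4}.$$
Thus $\mathbb E_Q[dQ/dP']\le e^{TL^2/4}$. By Cauchy–Schwarz, $P'(\mathcal E_t)\ge q^2e^{-TL^2/4}=:q'$.

Let $U_n=\bigcup_{t\ge n}(G_t\cap\mathcal E_t)$. For large $t$ we have $\mathbb P(U_n\mid\mathcal F_t)\ge q'1_{G_t}$. By Lévy's zero-one law, the left side tends to $1_{U_n}$. So, almost surely, if $G_t$ occurs infinitely often then so does $G_t\cap\mathcal E_t$.

Apply this simultaneously to all integers $K,T$, all rational $b,\epsilon$, and a countable base of sets $\mathcal O$. A diagonal argument proves the lemma. Real $b$ are covered because $\|A_s-A_t\|\le R^2Tt$. ∎

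Along a sequence given by Lemma A.3, (7) yields $\max_{t\le s\le Tt}\|\Delta_s\|=O(t^{-1/2})$. Hence $Z_{\lfloor Tt\rfloor}$ is bounded, and a subsequence of $S_{\lfloor Tt\rfloor}$ converges to a point of $\Omega$. We call such a point a *$(b,T)$-successor* of $S$.

*Proof of the Claim.* Fix a run satisfying the hypothesis and the preceding lemmas, and fix $O$. By uniform approximation, there is a real trigonometric polynomial $f$ on $\mathbb T$ that is negative outside $O$ and has positive mean. Let $\mathcal K\subset\mathbb R^m$ be its finite set of nonzero frequencies.

*Step 1: some $(Z,\tau,\psi)\in\Omega$ has $k^\top\tau\ne0$ for all $k\in\mathcal K$.*

By Lemma A.1, there is an integer $T_1$ with $A_{T_1t}-A_t\succeq tI$ for all large $t$. Take a point of $\Omega$, and suppose $k^\top\tau=0$ for some $k\in\mathcal K$. Let $b^k\ne0$ be the vector $(0,r_0k_1/r_1,\dots,r_0k_m/r_m)$, so that $k^\top\tau_t=(b^k)^\top Y_t/\sqrt t$.

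By (10), an $(\epsilon b^k,T_1)$-successor has second component $\tau'$ satisfying $\sqrt{T_1}\,\tau'=\tau+\epsilon g$. Here $k^\top g\ge\|b^k\|^2$, and $\|g\|$ is bounded independently of $\epsilon$. For small $\epsilon>0$ we get $k^\top\tau'\ne0$, and the inner products that were already nonzero remain so. Repeat at most $|\mathcal K|$ times.

*Step 2: some point of $\Omega$ has its phase in $O$.*

Take $S=(Z,\tau,\psi)$ from Step 1. The average of $f(\psi-h\tau)$ over $h\in[0,L]$ tends to the mean of $f$ as $L\to\infty$. So we can fix $h$ with $\psi-h\tau\in O$.

For $\delta\in(0,1)$, apply Lemma A.3 with $b=h\mathbf e_0/(2\delta)$ and $T=1+\delta$. In this step, implied constants do not depend on $\delta$, and estimates hold for large $t$ in the resulting sequence. Since the run is centered,
$$A_t\mathbf e_0=r_0^2t\,\mathbf e_0+o(t). \tag{11}$$
By (10), uniformly in the window,
$$Y_s-Y_t=\frac{hr_0^2(s-t)}{2\delta\sqrt t}\,\mathbf e_0+o(\sqrt t).$$
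Thus $\max\|\Delta_s\|=O(t^{-1/2})$ by (7).

Now let $s=\lfloor(1+\delta)t\rfloor$, and subtract (2) at time $t$ from (2) at time $s$. The terms with index below $t$ contribute $(\frac12A_t+o(t))\Delta_s$, by (4) and $\eta'(0)=\frac12$. The new terms contribute $O(\delta\sqrt t)$. Hence $A_t\Delta_s=hr_0^2\sqrt t\,\mathbf e_0+O(\delta\sqrt t)$. By (11) and Lemma A.1,
$$\sqrt t\,\Delta_s=h\mathbf e_0+O(\delta).$$
Put $\zeta=hr_0/\sqrt t$. By (1), (4) and (9),
$$E_s-E_t=-\sum_{k<t}\big[\eta(z_{k,t}+\zeta)^2-\eta(z_{k,t})^2\big]x_kx_k^\top+O(\delta).$$
Since $(\eta^2)'=\eta-\eta^3$ and $(\eta^2)''(0)=\frac12$, the bracket equals
$$\zeta\eta(z_{k,t})+\zeta^2/4+O\big(|\zeta||\eta(z_{k,t})|^3+\zeta^2|z_{k,t}|+|\zeta|^3\big).$$
The remainders sum to $o(1)$, by (4) and because $z_{k,t}\to0$ as $k,t\to\infty$. Using $x_k^\top\mathbf e_0=r_0$ and (2), we obtain
$$(E_s-E_t)\mathbf e_0=-r_0\zeta Y_t-\tfrac14\zeta^2A_t\mathbf e_0+O(\delta).$$
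By (11), coordinates $1,\dots,m$ of $\zeta^2A_t\mathbf e_0$ tend to zero. By (3), the successor therefore has phase $\psi-h\tau+O(\delta)$. This lies in $O$ for small $\delta$.

*Step 3: holding the phase.*

Apply Lemma A.3 to the point from Step 2, with $b=0$ and the required $T$. By (7), $\max\|\Delta_s\|=o(t^{-1/2})$. By (8), $\max_{t\le s\le Tt}\|E_s-E_t\|\to0$. So, for all large $t$ in the sequence, the phase stays in $O$ throughout $[t,Tt]$. ∎

### A.3. Proofs for Section 4.1

We argue on a fixed run and often omit the index $t$. Lemmas A.1 and A.2 give
$$B_{t+1,ij}=B_{t,ij}+\sigma_{t,i}\sigma_{t,j}+o(1)\quad(i\ne j),\qquad B_{t,ii}=\sum_{s<t}\sigma_{s,i}^2-\frac{\lambda_t}{r_i^2}+o(t). \tag{12}$$
Since $B_{00}\ge0$, we have $\lambda_t\le r_0^2t+o(t)$.

We use a standard *last-exit argument* (compare Freise et al., 2021, Lemma 2.1). Suppose $\Phi_t$ has bounded increments, and $\Phi_{t+1}\le\Phi_t+o(1)$ along the times with $\Phi_t\ge\epsilon t$. Then $\limsup\Phi_t/t\le\epsilon$. To see this, sum the increments from the last $s\le t$ with $\Phi_s<\epsilon s$, or from time $1$ if there is none.

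On a box, the sign of $u_t$ can be chosen so that $\sigma_iw_i\ge0$ for all $i$. Also, by (12),
$$(1-\kappa_j)t-o(t)\le B_{jj}\le t+o(t). \tag{13}$$

**Proof of Proposition 4.3.**

*Step 1: centering.* For $\{i,j,k\}=\{0,1,2\}$, put $p=\sigma_i\sigma_jB_{ij}$ and $q=\sigma_i\sigma_kB_{ik}$. We claim
$$p\sqrt{B_{kk}}+q\sqrt{B_{jj}}\le0. \tag{14}$$
Write $(\sigma_l\sigma_{l'}B_{ll'})$ as the Gram matrix of vectors $g_0,g_1,g_2$. Then $\sum_l|w_l|g_l=0$. The vector $g=\|g_k\|g_j+\|g_j\|g_k$ has nonnegative inner product with both $g_j$ and $g_k$. If $w_i\ne0$, it follows that $g^\top g_i\le0$, which is (14). If $w_i=0$, then $g_j$ and $g_k$ are antiparallel or one of them vanishes. In that case $g=0$, and (14) holds again.

Now suppose $r_i=r_0$, and let $\Phi=|B_{ij}|+|B_{ik}|$. Consider large times with $\Phi\ge\epsilon t$. Positive semidefiniteness gives $B_{ii}\ge\epsilon^2t/5$, and (12) gives $B_{jj},B_{kk}\ge B_{ii}-o(t)$. So $B_{jj}/B_{kk}$ is bounded away from $0$ and $\infty$.

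If both $p$ and $q$ exceeded $-1$, then (14) would bound both by a constant, contradicting $\Phi\ge\epsilon t$. Hence $\min(p,q)\le-1$, and
$$\Phi_{t+1}=|p+1|+|q+1|+o(1)\le\Phi_t+o(1).$$
The last-exit argument gives $\Phi=o(t)$.

Taking $i=0$ proves centering, and the formula for $H_t$ follows from (1). If $r_0=r_1$, taking $i=1$ gives $\rho_t\to0$, which completes that case.

*Step 2: the bound on $\rho_t$ when $r_0<r_1$.* Write $\gamma=B_{12}$. Call a query *even* if $\sigma_1=\sigma_2$, and *odd* otherwise. Up to $o(1)$, even queries raise $\gamma$ by $1$ and odd queries lower it by $1$.

Fix $\epsilon\in(0,1)$. Consider an even query at a large time with $\rho_t\ge\rho_*+\epsilon$, and now put $p=-\sigma_1c_1$ and $q=-\sigma_1c_2$. Rows 1 and 2 of $Bw=0$ read
$$pw_0=B_{11}|w_1|+\gamma|w_2|,\qquad qw_0=\gamma|w_1|+B_{22}|w_2| .$$
By (13) and centering, $w_0>0$ and $|w_1|+|w_2|=o(w_0)$. Row 0 then gives $B_{00}=o(t)$, so $B_{11}=\rho_*t+o(t)$ by (12). Therefore $\gamma\ge(1+\epsilon)B_{11}$, and $B_{22}\ge\gamma^2/B_{11}\ge(1+\epsilon)\gamma$. We conclude that
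$$q\ge(1+\epsilon)p\ge0. \tag{15}$$

Suppose the next query is also even, with $\rho_{t+1}\ge\rho_*+\epsilon$. If its sign were opposite, its pair would be $(1-p,1-q)+o(1)$. Adding the two instances of (15) would give $1\ge1+\epsilon-o(1)$, which is impossible. So the signs agree, and the next pair is $(p-1,q-1)+o(1)$. This forces $p\ge1-o(1)$, and hence $p+q\ge2+\epsilon/2$.

Let $\Psi=(|c_1+c_2|-2)_+$, which is $o(t)$. Consider an interval $[s,t]$ of large times on which $\rho\ge\rho_*+\epsilon$. Up to $o(1)$, an odd query leaves $\Psi$ unchanged, and an even query changes it from $(p+q-2)_+$ to $(p+q-4)_+$. When the next query is also even, this is a decrease of at least $\epsilon/2$.

So the interval contains only $o(t)$ consecutive pairs of even queries, and $\gamma_t\le\gamma_s+o(t)$. Taking the interval maximal gives $\limsup\rho_t\le\rho_*+\epsilon$. Reflecting coordinate 2 gives the same bound for $-\rho_t$. ∎

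**Proof of Theorem 4.4.** We may assume $r_0<r_1$. Put $a^\pm=(c_1\pm c_2)/2$. In these coordinates, $\mathcal L$ is $\mathbb Z^2$.

Fix $\epsilon\in(0,1)$ and an integer $T$ with $1-2/T>\rho_*$. By Theorem 4.2, there are arbitrarily late windows $[t,Tt]$ on which
$$\operatorname{dist}(a^+,\mathbb Z)>1/4,\qquad\operatorname{dist}(a^-,\mathbb Z)<\epsilon/30 .$$
Suppose that $\rho_s\le\rho_*-\epsilon$ throughout such a window. By (13), $B_{11}-\gamma$ and $B_{22}-\gamma$ are at least $\epsilon s/2$.

At an odd query, put $U=|w_1|+|w_2|$. Subtracting and adding rows 1 and 2 of $Bw=0$ gives
$$-2\sigma_1a^-w_0=(B_{11}-\gamma)|w_1|+(B_{22}-\gamma)|w_2|\ge\epsilon sU/2,\qquad 2|a^+|w_0\le3sU .$$
Hence $w_0>0$, and $-\sigma_1a^-\ge\epsilon|a^+|/6\ge\epsilon/24$.

Let $n$ be the integer nearest to $a^-$. The last inequality gives $-\sigma_1n\ge1$. The odd query replaces $n$ by $n+\sigma_1$, so it reduces $|n|$ by one. Even queries leave $n$ unchanged. Since $n=o(t)$ at the start, the window contains only $o(t)$ odd queries. Then $\rho_{Tt}\ge1-2/T-o(1)>\rho_*$, a contradiction.

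So $\rho$ exceeds $\rho_*-\epsilon$ somewhere in every sufficiently late window of this kind. With Proposition 4.3, this gives $\limsup\rho_t=\rho_*$. By reflection, $\liminf\rho_t=-\rho_*$. Since $\rho_{t+1}-\rho_t\to0$, every intermediate value is a limit point. The statement about $H_t$ follows from Proposition 4.3. ∎

**Proof of Theorem 4.5.** Since $\limsup H_t\le H^*$, it suffices to exclude $H_t\to H^*$. On that event, the correlation matrices $D^{-1}A_tD^{-1}/(t-1)$ have determinant tending to $1$. By the equality case of Hadamard's inequality, they tend to $I$. So all off-diagonal entries of $B_t$ are $o(t)$, and the run is centered.

By Theorem 4.2, there are arbitrarily late windows $[t,2t]$ on which each $c_j$ is within $1/4$ of some $\bar c_j\in\mathbb Z+\frac12$. Put $U=\max_{j\ge1}|w_j|$, which is positive because $c\ne0$. Row $j$ of $Bw=0$ reads
$$-c_jw_0=B_{jj}w_j+o(t)U .$$
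At an index attaining $U$, (13) gives $\|c\|_\infty w_0\ge\beta tU$. It follows that $\sigma_j=-\operatorname{sgn}c_j$ whenever $|c_j|\ge\|c\|_\infty/7$.

Let $J=\max_j|\bar c_j|$. The last condition holds for every $j$ with $|\bar c_j|\ge J-1$. Each $\bar c_j$ changes by $\sigma_j$ at each step, so $J$ falls by one per step until it equals $\frac12$. This takes $o(t)$ steps. From then on, every $\sigma_j$ with $j\ge1$ alternates, and $\sigma_1\sigma_2$ is constant. Thus $|B_{2t,12}-B_{t,12}|=t-o(t)$, a contradiction. ∎

### A.4. Proofs for Section 4.2

On the prism, the entries $B_{jk}$ with distinct $j,k\ge1$ come from the prior alone and are constant. Let $\Gamma$ be the sum of their absolute values.

Suppose a query of type $j$ is chosen. The sign of $u_t$ can be taken so that $w_0\ge0$ and $\sigma_jw_j=U:=\max_{k\ge1}|w_k|$. The rows of $Bw=0$ give
$$-\sigma_jc_jw_0\ge(B_{jj}-\Gamma)U,\qquad|c_k|w_0\le(B_{kk}+\Gamma)U\quad(k\ge1). \tag{16}$$
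If $c\ne0$ and $B_{jj}>\Gamma$, then $U>0$ and $w_0>0$. In that case
$$\sigma_jc_j<0,\qquad(B_{jj}-\Gamma)\,|c_k|\le(B_{kk}+\Gamma)\,|c_j|\quad(k\ge1). \tag{17}$$

**Proof of Proposition 4.6.** Every design has $M_{00}=r_0^2/4$, so $\lambda_{\min}(M)\le r_0^2/4$. Equality holds exactly when the rest of row 0 vanishes and the type frequencies satisfy $r_j^2p_j\ge r_0^2$. This describes the E-optimal designs.

If $|c_j|\ge\epsilon t$ at a large time, then $c_j^2\le B_{00}B_{jj}$ forces $B_{jj}>\Gamma$. By (17) and (12), $|c_j|$ then increases by at most $o(1)$. The last-exit argument proves centering.

Next fix $\epsilon\in(0,1)$ and let
$$\Phi=\sum_{k\ge1}\big((1-\epsilon/2)\kappa_kt-N_k\big)_+ .$$
If $\Phi\ge\epsilon t$, some $k$ has $N_k\le(1-\epsilon)\kappa_kt$. Since $B_{kk}\ge0$, (12) gives $\lambda/r_0^2\le(1-\epsilon)t+o(t)$, and so $B_{00}\ge\epsilon t-o(t)$. Row 0 now gives $w_0=o(U)$.

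By (16), the chosen type $j$ has $B_{jj}=o(t)$, and hence $N_j\le(1-\epsilon)\kappa_jt+o(t)$. Its term in $\Phi$ exceeds $1$, so $\Phi_{t+1}\le\Phi_t+\kappa-1$. The last-exit argument gives $\limsup\Phi_t/t\le\epsilon$. Letting $\epsilon\to0$ yields $\liminf N_k/t\ge\kappa_k$ for every $k$. ∎

**Proof of Proposition 4.7.** Proposition 4.6 gives $\lambda_s=r_0^2s+o(s)$. Hence
$$B_{kk}=N_k(s)-\kappa_ks+o(s),\qquad\sum_{k\ge1}B_{kk}=(1-\kappa)s+o(s).$$
Put $p=p(\alpha)$ and $\epsilon'=\epsilon/(3m)$. Take an integer $T\ge\max(2,1/\epsilon')$. Choose $\delta<\min_j\min(\alpha_j,\frac12-\alpha_j)$ so small that
$$\kappa_j+(1-\kappa)\frac{\alpha_j+\delta}{\sum_k(\alpha_k-\delta)}<p_j+\epsilon'\quad\text{for all }j. \tag{18}$$

Suppose type $j$ is chosen at a time $s\in[t,Tt]$ with $N_j(s)>(p_j+\epsilon')s$. Then (17) applies. Let $n_j$ be the integer nearest to $c_j$.

If $n_j=0$, then $|c_j|\le\alpha_j+\delta$, while $|c_k|\ge\alpha_k-\delta$ for all $k$. Summing (17) over $k$ bounds $N_j(s)/s$ by the left side of (18) plus $o(1)$. This is a contradiction. So $n_j\ne0$, and by (17) the query reduces $|n_j|$ by one. Queries of other types leave $n_j$ unchanged.

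Since $n_j=o(t)$, any stretch of the window on which $N_j(s)>(p_j+\epsilon')s$ contains only $o(t)$ queries of type $j$. Therefore
$$N_j(Tt)\le\max\{t,(p_j+\epsilon')Tt\}+o(t)\le(p_j+2\epsilon')Tt .$$
The lower bounds follow from $\sum_jN_j(Tt)=Tt-1$. ∎

**Proof of Theorem 4.8.** If $p$ is in the relative interior of $\Pi$, then $p=p(\alpha)$ for $\alpha_j=(p_j-\kappa_j)/4$. By Theorem 4.2 and Proposition 4.7, $p$ is almost surely a limit point of $N(t)/t$. Apply this to a countable dense set of such $p$. The limit set is closed, so by Proposition 4.6 it equals $\Pi$.

Centering makes the two signs of each type equally frequent. It also gives
$$4\Lambda_t/t=\operatorname{diag}(r_0^2,\ r_1^2N_1/t,\ \dots,\ r_m^2N_m/t)+o(1),$$
which yields the limit points of $H_t$. ∎

**Proof of Corollary 4.9.** Define $B_t$ from $4\Lambda_0+A_t$. Then (12) still holds, and the proofs of Propositions 4.6 and 4.7 apply unchanged. Now $\operatorname{dist}(c_{s,j},\mathbb Z)=\alpha_j$ at all times. So the conclusion of Proposition 4.7 holds at every large multiple of $T$. Since $\epsilon$ is arbitrary and the increments of $N(t)/t$ tend to zero, the result follows. ∎

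**Proof of Theorem 4.10.** Suppose $H_t\to H_\infty$ in probability. Choose deterministic times $n_1<n_2<\cdots$ such that
$$\mathbb P(|H_s-H_\infty|>2^{-i})\le2^{-i}\quad\text{for all }s\ge n_i .$$
By Borel–Cantelli, almost surely $H_{\lfloor qn_i\rfloor}\to H_\infty$ for every rational $q\ge1$. We have $H_t=\frac14\det(A_t/t)^{1/d}+o(1)$, and $\|A_s/s-A_t/t\|\le2R^2(s-t)/s$ for $s\ge t$. The convergence is therefore locally uniform in $q$:
$$\max_{n_i\le s\le Kn_i}|H_s-H_\infty|\to0\quad\text{for every }K. \tag{19}$$
By Lemma A.1(c), $Z_{n_i}$ almost surely has a bounded subsequence.

On the prism, apply the Claim of Section A.2 with $\mathcal J=\{n_i\}$, together with Proposition 4.7. By (19), $H_\infty$ must then equal the rate associated with $p(\alpha)$, for any given $\alpha$. These rates are not all equal, a contradiction.

On the box, $Z_t$ has a bounded infinite subsequence in at least one of the adapted sets $\mathcal J^\pm=\{n_i:\pm\rho_{n_i}\ge0\}$. By reflection, it suffices to treat $\mathcal J^-$. Use the Claim with $\mathcal J=\mathcal J^-$ in the proof of Theorem 4.4, taking $\epsilon=\rho_*/2$. This gives a $K$ and infinitely many windows $[n_i,Kn_i]$ in which $\rho$ rises from at most $0$ to above $\rho_*/2$. In each of them, $H_t$ comes within $o(1)$ of both $H^*$ and $H^*(1-\rho_*^2/4)^{1/3}$. This contradicts (19). ∎
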